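# How short can the windows be? Testing for constant entropy over many time intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon entropy is often computed on consecutive windows of a symbolic time series to decide whether its randomness changes. We ask whether many windows can make up for short ones. We take $K$ independent windows, each with $n$ independent symbols from its own distribution on $M$ letters. Under the null hypothesis the distributions may differ, but their entropies are equal. For $n\ge M/\ln(MK)$ and $(\ln K)^2\ln n\le M^{1-\delta}$, with $\delta>0$ fixed, the smallest detectable standard deviation of the entropies has order
$$\frac{\ln M}{\sqrt n\,K^{1/4}}+\frac{M}{n\ln(MK)}.$$
As $M\to\infty$, the shortest usable window has length $\max\{\sqrt M,\,M/\ln(MK)\}$ up to a factor $M^{o(1)}$, for every $K$. Two letters are exceptional: for all $n\ge4$ and all $K$ the order is $n^{-1/2}K^{-1/4}$. With three or more letters, no fixed window length detects arbitrarily small variations, and polynomially many windows cannot improve on $1/n$ by more than a power of $\ln n$.

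***Keywords*** Time-varying entropy, minimax hypothesis testing, window length, moment matching

## 1 Introduction

Entropy serves as an index of disorder in ecology, physiology and finance, where a change in its value is read as a change of regime. Shternshis and Mazzarisi [1] use it to monitor market efficiency. They compare adjacent windows by a z-score, as in Hutcheson's test [2], after refining Basharin's variance formula [3]. To make it likely that all $M$ events occur, they require windows of length at least about $M\ln(100M)$.

A long record contains many windows, and the hypothesis of constant entropy concerns all of them. Pooling the windows reduces the noise, but it need not reduce the bias: distributions with equal entropies can give different biases, which then look like a change. This raises two problems. The first is *to find the smallest variation of entropy that any test can detect from $K$ windows*. The second is *to find how short the windows may be when $K$ is large*.

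A single window is well understood. No unbiased estimator of entropy exists [4], and consistent estimation needs $n\gg M/\ln M$ [5]. For $n$ at least of order $M/\ln M$, the minimax error has order $\ln M/\sqrt n+M/(n\ln M)$ [6, 7]. Canonne, Pote, Scarlett and Yang [8] test for an entropy difference between two samples, but their null hypothesis is equality of the distributions. For many binomial samples, there are tests of equal proportions [9, 10], and estimators of the mixing law whose accuracy depends on $\ln K$ [11]. We know of no minimax result for the hypothesis that many different distributions share one entropy.

The lower bounds of [6, 7] do not transfer to this hypothesis. Their priors have a random entropy, so $K$ independent draws already violate it. We need priors supported *exactly on a level set* of the entropy. This constraint matters: for two letters it removes the effect of the bias completely.

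On large alphabets, we meet the constraint by a cascade. Each group of letters cancels the entropy fluctuation of the previous group, almost invisibly, and a last group cancels what remains exactly. A final correction covers arbitrarily large $K$. The rapidly decaying weights and the correction step are inspired by Bun, Kothari and Thaler [12], who obtain a degree lower bound of about $\sqrt M$ for approximating entropy in a query model. Their instances need separated entropies, not constant ones. On small alphabets, we use instead the singularity $x\ln x$ of a level curve at the boundary of the simplex.

#### Structure of the paper

Section 2 defines the test and gives the results on its resolution and on the window length. Section 3 treats alphabets with few letters, and Section 4 concludes. Appendix A collects auxiliary propositions. Appendices B to F prove the theorems.

## 2 Methodology

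We first state the testing problem. We then build an estimator with adjustable bias, turn it into a test, and give lower bounds for all tests.

### 2.1 Shannon entropy

For a distribution $p$ on $M$ letters, let $H(p)=-\sum_jp_j\ln p_j$. We observe $K$ independent windows. Window $i$ contains $n$ independent symbols with distribution $p^{(i)}$. A letter may represent a block of symbols, provided the blocks are independent, as in the variance calculation of [1]. Throughout, $M,K\ge2$. The positive constants $c,C$ may change from line to line.

**Definition 1.** Let $\bar H$ be the average of the $H(p^{(i)})$, and let
$$S^2=\frac1K\sum_{i=1}^K\big(H(p^{(i)})-\bar H\big)^2 .$$
Consider $\mathcal H_0:S=0$ against $\mathcal H_a:S\ge\varepsilon$. The *resolution* $\varepsilon^*=\varepsilon^*(M,n,K)$ is the infimum of the $\varepsilon$ for which some test has both error probabilities at most $1/4$, uniformly over the two hypotheses.

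### 2.2 Bias and variance of the entropy's estimator

Fix integers $1\le D\le w$ and define
$$F(x)=\prod_{l=1}^{D-1}\Big(1-\frac{x}{4D\sin^2(\pi l/D)}\Big)=\sum_iF_ix^i,\qquad \beta_i=F_i\,w^i\Big/\binom wi,\qquad \psi(N)=\sum_{i=N+1}^{w}\frac{1-\beta_i}{i}.$$
Take $2w$ independent symbols with distribution $p$. Let $N_j$ count the letter $j$ among the first $w$, and call the other symbols $Y_1,\dots,Y_w$. Set
$$\hat H=\frac1w\sum_{t=1}^w\psi(N_{Y_t}).$$
This combines harmonic numbers, as in [13], with the polynomial bias reduction of [6, 7]. We need it for every degree $D$.

**Theorem 1 (Bias and variance).** *For every $p$, with an absolute constant $C$,*
$$|E\hat H-H(p)|\le b:=\frac{4M}{Dw},\qquad \operatorname{Var}\hat H\le\sigma^2:=C\Big(\frac{\ln^2M}{w}+\frac{100^DM}{w^2}\Big).$$

The proof is in Appendix B.

### 2.3 Hypothesis testing

Let $w=\lfloor n/4\rfloor$ and $D=\min\{w,\lceil\ln(MK)/10\rceil\}$. Window $i$ yields two independent copies $A_i,A_i'$ of $\hat H$. With bars denoting averages over the windows, put
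$$T=\frac1K\sum_{i=1}^K(A_i-\bar A)(A_i'-\bar A').\tag{1}$$
We reject $\mathcal H_0$ when $T>6(b^2+\sigma^2/\sqrt K)$. A larger $K$ lets us tolerate more variance in each window, and so permits a larger degree and a smaller bias.

**Theorem 2 (Resolution of the test).** *For $n\ge4$, with absolute constants,*
$$\frac{c\ln M}{\sqrt n\,K^{1/4}}\le\varepsilon^*\le C\Big(\frac{\ln M}{\sqrt n\,K^{1/4}}+\frac{M}{n\min\{n,\ln(MK)\}}\Big).$$
*The test above attains the upper bound.*

The proof is in Appendix C.

### 2.4 Determining the window length

The main result shows that the second term in Theorem 2 is not a defect of our test.

**Theorem 3 (Large alphabets).** *Fix $\delta\in(0,1/2]$. There are $c_\delta>0$ and $M_0(\delta)$ with the following properties.*

*(a) If $n\ge4$ and $(\ln K)^2\ln n\le M^{1-\delta}$, then*
$$\varepsilon^*\ge c_\delta\min\Big\{1,\frac{M}{n\ln(MK)}\Big\}.$$

*(b) If $M\ge M_0(\delta)$ and $n\le M^{1/2-\delta}$, then $\varepsilon^*\ge c_\delta$ for every $K$.*

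The proof is in Appendix D. The hypothesis of (a) implies $\ln^2(MK)\le CM$. If also $n\ge M/\ln(MK)$, then $n\ge c\ln(MK)$, and Theorems 2 and 3 give
$$\varepsilon^*\asymp\frac{\ln M}{\sqrt n\,K^{1/4}}+\frac{M}{n\ln(MK)},$$
with constants depending only on $\delta$.

**Corollary 1 (Shortest window).** *Let $M\to\infty$, let $n\ge4$ and $K$ depend on $M$ in any way, and fix $\delta\in(0,1/2]$. Put $n_*=\max\{\sqrt M,M/\ln(MK)\}$.*

1. *If $n/n_*\to\infty$, then $\varepsilon^*\to0$.*
2. *If $n\le M^{-\delta}n_*$, then $\varepsilon^*$ stays bounded away from zero.*
3. *If $\ln K\le M^{1/2-\delta}$, then $\varepsilon^*\to0$ if and only if $n/n_*\to\infty$.*

*Proof.* Claim 1 follows from Theorem 2. For claim 2, if $\ln K\ge M^{(1-\delta)/2}$, then $n\le M^{(1-\delta)/2}$ and Theorem 3(b) applies. Otherwise $n_*=M/\ln(MK)$ for large $M$, and Theorem 3(a) applies with $\delta/2$. For claim 3, apply Theorem 3(a) along any subsequence on which $n/n_*$ is bounded. ∎

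## 3 Application: the case of few letters

The entropy of a coin has no unbiased estimator. However, it is an increasing function of $p(1-p)$, which has one. This is enough to test constancy.

**Theorem 4 (Two letters).** *Let $M=2$. For all $n\ge4$ and all $K$, we have $\varepsilon^*\asymp n^{-1/2}K^{-1/4}$ with absolute constants. For $n\le3$, we have $\varepsilon^*\ge0.04$ for all $K$.*

A third letter changes the answer.

**Theorem 5 (Three or more letters).** *Let $M\ge3$.*

*(a) For every $n$, we have $\inf_K\varepsilon^*(M,n,K)>0$.*

*(b) For every $\kappa\ge1$ there is $c_\kappa>0$ such that, if $n\ge4$ and $K\le n^\kappa$, then*
$$\varepsilon^*\ge\frac{c_\kappa}{n(\ln n)^{8\kappa+8}}.$$

The proofs are in Appendices E and F.

**Corollary 2.** *Let $3\le M\le n$, $n\ge4$ and $K\le n^\kappa$ with $\kappa\ge1$. Then $\varepsilon^*$ equals $n^{-1/2}K^{-1/4}+M/n$ up to a constant and a power of $\ln n$, both depending only on $\kappa$.*

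*Proof.* Theorem 2 gives the upper bound and the first term of the lower bound. For the second term, use Theorem 3(a) with $\delta=1/2$ when $M\ge\kappa^4\ln^6n$, and Theorem 5(b) otherwise. ∎

## 4 Conclusions and discussion

Additional windows reduce the noise of a test of constant entropy at the rate $K^{-1/4}$. With at least three letters and polynomially many windows, they reduce the effect of the bias only logarithmically. In the setting of Corollary 2, windows beyond about $n^2/M^4$ therefore add little. On large alphabets, enough windows bring the necessary length down to about $\sqrt M$, and no number of windows brings it polynomially lower.

The choice of discretization also matters. For single signs of returns, independent within each regime, windows of four symbols suffice to detect any fixed variation of entropy. For quartile symbols, no fixed length suffices for all variations.

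Three gaps remain. We have not determined the factor $M^{o(1)}$ in Corollary 1 when $\ln K$ is near $\sqrt M$ or larger. We have not determined the power of $\ln n$ in Theorem 5(b), or the rate on a fixed alphabet of three or more letters when $K$ is superpolynomial in $n$. Finally, all results assume independent symbols and do not cover overlapping blocks.

## Appendix A. List of propositions

A *prior* is a probability measure on distributions $p$. We write $P_\nu$ for the law of one window when $p$ is drawn from $\nu$, and TV for total variation distance.

**Proposition 1.** *Suppose that $\nu(H=h)=1$, that $\mu(|H-h|\ge\eta)\ge0.9$, and that $\mathrm{TV}(P_\nu,P_\mu)\le1/(2K)$. Then $\varepsilon^*\ge\eta/3$.*

*Proof.* Drawing all $K$ distributions independently from $\nu$ satisfies $\mathcal H_0$. Now draw $\lfloor K/2\rfloor$ of them from $\mu$ instead. By Markov's inequality, with probability at least $4/5$ at least half of these have $|H-h|\ge\eta$. In that case
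$$S^2=\frac1{K^2}\sum_{i<j}\big(H(p^{(i)})-H(p^{(j)})\big)^2\ge\frac{\lceil K/2\rceil\lfloor K/2\rfloor}{2K^2}\eta^2\ge\frac{\eta^2}9 .$$
A test with errors at most $1/4$ at $\varepsilon=\eta/3$ would reject with probability at most $1/4$ under the first scheme and at least $3/5$ under the second. But the two laws of the data are within $1/4$ in TV. ∎

**Proposition 2.** *Let $V$ be a space of continuous functions on a compact metric space, containing the constants, and let $\Gamma$ be a closed subset. Suppose a probability measure $\mu$ satisfies $|\int Q\,d\mu|\le1.1\max_\Gamma|Q|$ for all $Q\in V$. Then there are probability measures $\nu'$ on $\Gamma$ and $\mu'\ge\mu/1.05$ that have the same integrals on $V$.*

*Proof.* By the Hahn–Banach and Riesz theorems, $\mu$ agrees on $V$ with a signed measure $\tau$ on $\Gamma$ of norm at most $1.1$. Its total mass is $1$, so $t=\tau_+(\Gamma)\le1.05$. Take $\nu'=\tau_+/t$ and $\mu'=(\mu+\tau_-)/t$. ∎

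**Proposition 3.** *Let all $A_i,A_i'$ be independent, where $A_i$ and $A_i'$ have mean $\theta_i$ and variance $v_i$. Put $s^2=K^{-1}\sum_i(\theta_i-\bar\theta)^2$. Then the statistic (1) satisfies*
$$ET=s^2,\qquad \operatorname{Var}T\le K^{-2}\Big(2\sum_i(\theta_i-\bar\theta)^2v_i+\sum_iv_i^2\Big).$$

*Proof.* Let $P$ be the centering projection, and write $A=\theta+\xi$, $A'=\theta+\xi'$. Then
$$KT=|P\theta|^2+(P\theta)^\top\xi+(P\theta)^\top\xi'+\xi^\top P\xi' .$$
The three random terms are centered and uncorrelated. The last has variance $\sum_{i,j}P_{ij}^2v_iv_j\le\sum_iP_{ii}v_i^2\le\sum_iv_i^2$. ∎

The next two propositions provide groups of letters whose entropy can be adjusted almost invisibly. The first uses Ingham's product [14]; complex-analytic bounds for Poisson mixtures also appear in [15].

**Proposition 4.** *Let $0<\rho<1/2$. There are laws $\Pi_0,\Pi_1$ on $[0,\infty)$, depending only on $\rho$, such that:*

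1. *they have the same mean, and $\gamma:=E_{\Pi_1}[U\ln U]-E_{\Pi_0}[U\ln U]>0$;*
2. *$\exp(U^\rho)$ and $\exp(|U\ln U|^\rho)$ are integrable under both;*
3. *for $0<a\le1$, the two Poisson mixtures with intensity $aU$ are within $Ce^{-1/(4a)}$ in TV.*

*Proof.* Choose $\zeta\in(2\rho,1)$ and numbers $\alpha_k$ proportional to $k^{-1/\zeta}$ with sum $\pi/2$. Define the even entire function
$$\omega(s)=\prod_{k\ge1}\frac{\sin\alpha_ks}{\alpha_ks}.$$
Since $|\sin z/z|\le e^{|\Im z|}\min\{1,1/|z|\}$, counting the factors with $\alpha_k|s|\ge e$ gives
$$|\omega(s)|\le C\exp\big(\tfrac\pi2|\Im s|-c|s|^\zeta\big).\tag{2}$$
Let $\tau$ be the signed measure $\sum_{k\in\mathbb Z}(-1)^k\omega(k)\delta_{k^2}$. We use the alternating Abel–Plana formula
$$\sum_{k\ge0}(-1)^kf(k)=\frac{f(0)}2+i\int_0^\infty\frac{f(iy)-f(-iy)}{2\sinh\pi y}\,dy .$$
It holds for $f$ holomorphic in $\Re s>0$, continuous up to the boundary, and bounded by $Ce^{\pi|\Im s|/2}(1+|s|)^{-2}$. Taking $f=\omega$, $f=s^2\omega$ and $f=s^2\omega\ln s$ gives
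$$\int d\tau=\int x\,d\tau=0,\qquad\int x\ln x\,d\tau=2\pi\int_0^\infty\frac{y^2\omega(iy)}{\sinh\pi y}\,dy>0 .$$
Let $\Pi_1,\Pi_0$ be the normalized positive and negative parts of $\tau$. This proves claim 1, and (2) proves claim 2.

For claim 3, consider $\Psi(s)=\big(e^{-as^2}(as^2)^j/j!\big)_{j\ge0}$. It is an entire function with values in $\ell_1$, and $\|\Psi(s)\|_1=e^{2a(\Im s)^2}$. Integrating $\omega(s)\Psi(s)/\sin\pi s$ around the strip $|\Im s|\le Y$ gives
$$\Big\|\sum_{k\in\mathbb Z}(-1)^k\omega(k)\Psi(k)\Big\|_1\le\frac{Ce^{\pi Y/2+2aY^2}}{\sinh\pi Y}.$$
For $Y=\pi/(8a)$, this is at most $Ce^{-\pi^2/(32a)}\le Ce^{-1/(4a)}$. ∎

Matching moments at Chebyshev nodes is a known device; see, for example, [16].

**Proposition 5.** *Let $L\ge2$ and $\varphi\in[0,\pi]$, and put*
$$\lambda_k=\frac1{20}\Big(1-\cos\frac{\varphi+2\pi k}{L}\Big),\qquad 0\le k<L.$$
*The power sums of the $\lambda_k$ of order less than $L$ do not depend on $\varphi$. The sum $\sum_k\lambda_k\ln\lambda_k$ ranges over an interval of length at least $1/(5L^2)$. If the $\lambda_k$ are put in uniformly random order and used as Poisson intensities, the laws of the counts for any two values of $\varphi$ are within $(e/20)^L$ in TV.*

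*Proof.* Summing $\cos(j(\varphi+2\pi k)/L)$ over $k$ gives zero unless $L$ divides $j$. This proves the first claim, and shows that $\sum_k\lambda_k=L/20$.

For $j\ge2$, the coefficient of $\cos jt$ in $(1-\cos t)\ln(1-\cos t)$ is $2/(j(j^2-1))$. Hence the values of the continuous function $\sum_k\lambda_k\ln\lambda_k$ at $0$ and $\pi$ differ by
$$\frac L{20}\sum_{l\text{ odd}}\frac4{lL(l^2L^2-1)}\ge\frac1{5L^2}.$$

The probability of a count vector with total $t$ is $e^{-L/20}$ times a symmetric polynomial of degree $t$ in the $\lambda_k$. For $t<L$, it does not depend on $\varphi$. The total is Poisson with mean $L/20$, so it reaches $L$ with probability at most $(e/20)^L$. ∎

The following is a standard inequality of Nagaev type [17].

**Proposition 6.** *Let $0<\rho<1$, $d\ge1$ and $m\le e^d$. Let $X_1,\dots,X_m$ be independent and centered, with $E\exp(|X_i|^\rho)\le C_0$. Then, with $C=C(\rho,C_0)$,*
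$$P\Big(\Big|\sum_iX_i\Big|>C\big(\sqrt{md}+d^{1/\rho}\big)\Big)\le Ce^{-2d}.$$

*Proof.* Put $x_0=(3d)^{1/\rho}$. Some $X_i$ exceeds $x_0$ with probability at most $C_0e^{-2d}$. Let $t=\min\{\sqrt{d/m},x_0^{\rho-1}/2\}$. Then $tx\le x^\rho/2$ on $[0,x_0]$, so Taylor's formula gives $Ee^{t\min(X_i,x_0)}\le1+C't^2$. By Chernoff's bound, the truncated sum exceeds $(C'+2)d/t$ with probability at most $e^{-2d}$. Finally, $d/t\le\sqrt{md}+x_0$. The lower tail is symmetric. ∎

The last proposition is a coefficient bound of Müntz type, proved by the classical Blaschke product method [18].

**Proposition 7.** *Let $1\le B\le N$. Let $Q(s,v)$ be a polynomial of total degree at most $N$ and of degree at most $B$ in $v$. If $|Q(s,s\ln s)|\le1$ on $[0,1]$, then $|Q(0,v)|\le1.1$ whenever $|v|\le c_BN^{-4(B+1)}$.*

*Proof.* Write $Q=\sum c_{jk}s^jv^k$. The Laplace transform of $t\mapsto Q(e^{-t},-te^{-t})$ is
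$$\mathcal L(z)=\sum_{j,k}\frac{(-1)^kk!\,c_{jk}}{(z+j+k)^{k+1}},$$
and $|\mathcal L|\le1$ on $\Re z=1$. Its pole at $-l$ has order at most $m_l=\min\{l,B\}+1$. For $k\le B$, the coefficient of $(z+k)^{-k-1}$ is $\pm k!\,c_{0k}$. The function
$$\mathcal L(z)\prod_{l=0}^N\Big(\frac{z+l}{z-l-2}\Big)^{m_l}$$
has no poles in $\Re z\le1$, vanishes at infinity, and is bounded by $1$ on $\Re z=1$. The maximum principle at $z=-k$, for $1\le k\le B$, gives
$$|c_{0k}|\le(2k+2)^{k+1}\prod_{l\ne k}\Big(\frac{l+k+2}{|l-k|}\Big)^{B+1}\le C_B\binom{N+k+2}{2k+2}^{B+1}\le C_B'N^{4k(B+1)} .$$
Since $|c_{00}|\le1$, summing over $k$ proves the claim. ∎

## Appendix B. Proof of Theorem 1

**The polynomial.** We have $\prod_{l=1}^{D-1}\sin^2(\pi l/D)=D^2/4^{D-1}$ and
$$F(4D\sin^2\varphi)=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^2 .$$
Thus $|F(x)|\le4/(Dx)$ on $(0,4D]$. The product formula gives $|F(x)|\le(x/D)^{D-1}/D^2$ for $x\ge4D$. Since $w^i/\binom wi\le i^i\le(4D)^i$ for $i<D$,
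$$\sum_i|\beta_i|\le F(-4D)\le8^D .$$
Also, $\beta_0=1$ and $\beta_i=0$ for $i\ge D$.

**Bias.** Let $N$ be binomial with parameters $w$ and $u$, and put $x=wu/(1-u)$. Then
$$q(u):=E\beta_N=(1+x/w)^{-w}F(x).$$
Because $(1+x/w)^w\ge(1+x/D)^D$ and $x\ge wu$, the bounds on $F$ give $|q(u)|\le4/(Dwu)$.

The function $G(u)=E\psi(N)$ satisfies $G(1)=0$ and
$$uG'(u)=E\big[N(\psi(N)-\psi(N-1))\big]=q(u)-1 .$$
Integration gives $|G(u)+\ln u|\le4/(Dwu)$. Since $E\hat H=\sum_jp_jG(p_j)$, the bias is at most $4M/(Dw)$.

**Variance.** Shifting the index in the binomial probabilities gives
$$p_jE\frac1{N_j+1}\le\frac1w,\qquad p_jP(N_j<D)\le\frac Dw,\qquad p_j^2P(N_j<D)\le\frac{D(D+1)}{w^2}.$$
We have $|\psi(N)|\le\ln\frac{e^2w}{N+1}+8^D\mathbf 1\{N<D\}$. The function $y\mapsto\ln^2(e^2y)$ is increasing and concave for $y\ge1/2$. By Jensen's inequality, the expected variance of $\hat H$ given the counts is at most
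$$\frac1w\sum_jp_jE\psi(N_j)^2\le\frac2w\Big(\ln^2(e^2M)+64^D\frac{MD}w\Big).$$

The conditional mean is $Z=\sum_jp_j\psi(N_j)$. Apply the Efron–Stein inequality, comparing $Z$ with its value after one counted symbol is deleted:
$$\operatorname{Var}Z\le\sum_jp_j^2E\Big[\frac{(1-\beta_{N_j})^2}{N_j};\,N_j\ge1\Big]\le\frac4w+2\cdot64^D\frac{MD(D+1)}{w^2}.$$
Adding the two bounds proves the theorem. ∎

## Appendix C. Proof of Theorem 2

**Upper bound.** Put $R^2=b^2+\sigma^2/\sqrt K$. In Proposition 3 we have $|s-S|\le b\le R$, and the standard deviation of $T$ is at most $\sqrt2\,sR+R^2$. By Chebyshev's inequality, with probability at least $3/4$,
$$|T-s^2|\le2\sqrt2\,sR+2R^2 .$$
This gives $T\le6R^2$ if $S=0$, and $T>6R^2$ if $S\ge7R$. Hence $\varepsilon^*\le7R$.

Our choice of $D$ ensures $D^2100^D\le C\sqrt{MK}$. Therefore $R^2\le C\big(b^2+\ln^2M/(w\sqrt K)\big)$, which is the stated bound.

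**Lower bound.** We use Ingster's second moment method [19]. Let $p(a)$ give mass $1-a$ to one letter and spread the mass $a$ equally over the others. On $[1/8,3/8]$, the derivative of $H(p(a))$ is at least $\frac12\ln M$. Put $\eta=\frac18n^{-1/2}K^{-1/4}$.

Under the null, every window has $a=1/4$. Under the alternative, form $\lfloor K/2\rfloor$ pairs of windows and give each pair the values $1/4+\eta$ and $1/4-\eta$, in an independent random order. Any remaining window has $a=1/4$. Then $S\ge\frac13\eta\ln M$.

With $x=16\eta^2/3$, the likelihood ratio of one pair has second moment
$$\tfrac12\big[(1+x)^{2n}+(1-x)^{2n}\big]\le e^{2n^2x^2}.$$
The full likelihood ratio thus has second moment at most $e^{Kn^2x^2}<1.01$. The two laws are within $0.05$ in TV, so no test has both errors at most $1/4$. ∎

## Appendix D. Proof of Theorem 3

Constants in this appendix depend on $\delta$. We first build the cascade.

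**Proposition 8.** *Let $M$ be sufficiently large, and let the integers $n,d$ satisfy*
$$n\ge M/d,\qquad\ln(Mn)\le d,\qquad d^2\ln(Mn)\le M^{1-\delta}.\tag{3}$$
*Then there are a number $h$ and priors $\nu,\mu$ such that*
$$\nu(H=h)=1,\qquad\mu\Big(|H-h|\ge\frac{cM}{nd}\Big)\ge0.95,\qquad\mathrm{TV}(P_\nu,P_\mu)\le e^{-d}.$$

*Proof.* We describe $p$ by intensities $\lambda_j\ge0$, with $p_j=\lambda_j/\Lambda$. Here
$$\Lambda=\sum_j\lambda_j,\qquad W=\sum_j\lambda_j\ln\lambda_j,\qquad H(p)=\ln\Lambda-W/\Lambda .$$

*Step 1: the groups.* Apply Proposition 4 with $\rho=1/(2+\delta)$, and write $\Pi_\theta=(1-\theta)\Pi_0+\theta\Pi_1$. Put
$$g=M^{\delta/4},\qquad J=\lceil8/\delta\rceil,\qquad m=\lfloor M/(2J)\rfloor,\qquad a_l=\frac{g^{1-l}}{16d}.$$
We allocate the letters as follows.

- One letter, the *anchor*, has intensity $10n$.
- For $l\le J$, group $l$ has $m$ letters. Their intensities are $a_lU$, with independent $U\sim\Pi_{\theta_l}$.
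- Group $J+1$ has $L=2d$ letters, with the randomly ordered intensities of Proposition 5.
- All other letters have intensity zero.

The mean contribution of a group to $\Lambda$ does not depend on its parameter. Its mean contribution to $W$ can be set anywhere within $r_l$ of a *central* value, where
$$r_l=\tfrac12\gamma ma_l\quad(l\le J),\qquad r_{J+1}=\frac1{10L^2}.$$
For $l\le J$, the central value corresponds to $\theta_l=1/2$. The contributions of group $J+1$ are not random.

Let $\Lambda^*,W^*$ be the totals when all contributions take their central mean values. Define
$$h=\ln\Lambda^*-W^*/\Lambda^*,\qquad\Xi(\Lambda,W)=\Lambda(\ln\Lambda-h)-W .$$
Then $\Xi(\Lambda^*,W^*)=0$, and an actual vector of intensities has $\Xi=\Lambda(H(p)-h)$. Since $n\ge M/d\ge d$, we have $10n\le\Lambda^*\le Cn$ and $|h|\le C\ln(Mn)$. Thus $|\partial_\Lambda\Xi|\le C\ln(Mn)$ for $10n\le\Lambda\le Cn$.

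*Step 2: fluctuations.* Fix $l\le J$ and any value of $\theta_l$. By Proposition 6, outside an event of probability $Ce^{-2d}$, the sums of $U$ and of $U\ln U$ over the group are within $C(\sqrt{Md}+d^{2+\delta})$ of their means. We then call the group *good*. By (3),
$$\big(\sqrt{Md}+d^{2+\delta}\big)\ln(Mn)\le2M^{1-\delta/2}=2M/g^2 .$$
Good groups keep $\Lambda$ between $10n$ and $Cn$, and $|\ln a_l|\le C\ln M$. Hence replacing the mean contributions of a good group by the realized ones changes $\Xi$ by at most
$$Ca_lM/g^2\le r_{l+1}/2 .\tag{4}$$
For $l<J$, the inequality holds because $r_{l+1}\asymp a_lM/g$. For $l=J$, it holds because $g^J\ge M^2$ and $L^2\le4M^{1-\delta}$.

*Step 3: the priors.* For $\nu$, draw the groups in order. Before drawing group $l$, evaluate $\Xi$ using the realized contributions of the earlier groups and the central values of the others. Choose the parameter of group $l$ so that its mean contribution to $W$ cancels this value of $\Xi$. By (4), this is possible as long as the earlier groups are good; otherwise use the central parameter.

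The last group has no fluctuation. So if groups $1,\dots,J$ are good, the final value is exactly $\Xi=0$. Let $\nu$ be the law of $p$ conditioned on this event, which has probability at least $1-Ce^{-2d}$.

For $\mu$, take $\theta_1=1$ and central parameters elsewhere. If all groups are good, (4) gives $\Xi\le-r_1/2$. Since $r_1\asymp M/d$ and $\Lambda\le Cn$, we get $|H-h|\ge cM/(nd)$.

*Step 4: the observations.* Suppose first that we observe independent Poisson counts with intensities $\lambda_j$, and do not condition on the good event. Given the earlier groups, the counts of group $l$ have a law within $Ce^{-3d}$ of their law at the central parameter. For $l\le J$, this follows from Proposition 4, since $Me^{-1/(4a_l)}\le e^{-3d}$. For $l=J+1$, it follows from Proposition 5.

Replace the counts of each group by independent counts at the central parameter, starting from the last group and moving to the first. This shows that both constructions are within $Ce^{-3d}$ of the same law. Conditioning adds at most $Ce^{-2d}$.

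Finally, list the counted symbols in random order and keep the first $n$. This produces $n$ independent symbols from $p$, unless the total count is below $n$. Because of the anchor, that has probability at most $e^{-5n}\le e^{-5d}$. Hence $\mathrm{TV}(P_\nu,P_\mu)\le Ce^{-2d}\le e^{-d}$. ∎

**Proof of part (a).** If $M$ is bounded, the hypothesis bounds $n$ and $K$, and the lower bound of Theorem 2 suffices. It also suffices if $n>M^2K$, since then $M/n\le(nK)^{-1/2}$.

Otherwise put $d=\lceil3\ln(MK)\rceil$ and $n'=\max\{n,\lceil M/d\rceil\}$. For large $M$, the pair $(n',d)$ satisfies (3) with $\delta/2$ in place of $\delta$. Discarding symbols does not increase TV, so the priors of Proposition 8 also serve for windows of length $n$. Since $e^{-d}\le1/(2K)$, Proposition 1 gives $\varepsilon^*\ge cM/(n'd)$, as required.

**Proof of part (b).** Take $d=\lfloor M^{(1-\delta)/2}\rfloor$ and $n'=\lceil M/d\rceil$. Proposition 8, with $\delta/2$, gives priors with a constant entropy gap. Their laws on $n$ symbols are within $e^{-d}$. We now make these laws equal.

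Let $\Gamma=\{p:H(p)=h\}$. Let $V$ consist of the functions
$$Q(p)=\sum_xf(x)\,p_{x_1}\cdots p_{x_n},$$
where $f$ is invariant under permuting positions and under relabeling letters. Each $Q$ is a polynomial in the first $n$ power sums of $p$. We claim that
$$\|f\|_\infty\le M^{Cn}\max_\Gamma|Q| .\tag{5}$$

Suppose $|Q|\le1$ on $\Gamma$. Fix one good outcome $\lambda$ of the construction of $\nu$; it has $\Lambda\le CM$. Move amounts $t_1,\dots,t_{n-1}\in[0,M^{-3}]$ from the anchor to $n-1$ letters of group 1. Let $R(t)$ be the value of $Q$ at the resulting distribution.

This move preserves $\Lambda$ and changes $W$ by at most $CnM^{-3}\ln M\le r_{J+1}/2$. By (4), group $J+1$ has used at most half of its range, so it can restore the entropy to $h$. Doing so does not change $Q$, because $L>n$. Thus $|R|\le1$ on $[0,M^{-3}]^{n-1}$.

The polynomial $R$ has total degree at most $n$. Its expansion in products of Chebyshev polynomials on this cube has at most $4^n$ terms, with coefficients at most $2^n$. Since $|T_k(z)|\le(2|z|+1)^k$, we obtain $|R(t)|\le M^{Cn}$ for all complex $t$ with $|t_i|\le3\Lambda$.

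Now take any distribution $p$. For $k\le n$, let $s_k$ be its $k$-th power sum minus that of the untouched coordinates of $\lambda/\Lambda$. Then $|s_k|\le1$. Choose complex $z_1,\dots,z_n$ with power sums $s_1,\dots,s_n$. By Newton's identities, their elementary symmetric functions have modulus at most $1$, so $|z_i|\le2$.

Put the $z_i$ in place of the $n$ touched coordinates. Their total mass is unchanged, and the resulting vector has the same first $n$ power sums as $p$. Hence $Q(p)=R(t)$ for some $t$ with $|t_i|\le3\Lambda$, and $|Q|\le M^{Cn}$ on the whole simplex. Let $e_j$ denote the unit vectors. The polarization formula
$$f(x)=\frac1{n!}\sum_{I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\,Q\Big(\sum_{i\in I}e_{x_i}\Big)$$
and the homogeneity of $Q$ give $\|f\|_\infty\le(2e)^nM^{Cn}$. This proves (5).

Since $n\ln M=o(d)$, for large $M$ and all $Q\in V$,
$$\Big|\int Q\,d\mu\Big|\le\Big|\int Q\,d\nu\Big|+2e^{-d}\|f\|_\infty\le1.1\max_\Gamma|Q| .$$
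Proposition 2 gives priors $\nu'$ on $\Gamma$ and $\mu'\ge\mu/1.05$ that agree on $V$. Apply a uniformly random relabeling of the letters to both. The entropies are unchanged, and the two laws of a window become identical. As $0.95/1.05>0.9$, Proposition 1 applies for every $K$. ∎

## Appendix E. Proof of Theorem 4

Let $n\ge4$. The lower bound is in Theorem 2. For the upper bound, let $p$ be the probability of the first letter and put $y=p(1-p)$. With $t=\frac12|\ln((1-p)/p)|$, we have $dH/d\sqrt y=2t/\sinh t\le2$.

Let $\bar y$ and $s^2$ be the mean and variance of the values $y_i$ over the windows. Under $\mathcal H_0$, we have $s=0$. If $S>0$, then
$$S^2\le\frac4K\sum_i(\sqrt{y_i}-\sqrt{\bar y})^2\le4\min\{s^2/\bar y,\,s\}.\tag{6}$$

Put $w=\lfloor n/2\rfloor$. From each half of window $i$, compute $N(w-N)/(w(w-1))$, where $N$ counts the first letter. Use these values as $A_i,A_i'$ in (1). Each is a U-statistic of order two with mean $y_i$, whose kernel has second moment $y_i/2$. Its variance is therefore at most $y_i/w$.

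Write $\eta=1/(w\sqrt K)$. Proposition 3 and the bound $y_i\le\bar y+s\sqrt K$ give
$$\operatorname{Var}T\le2\eta s^2(\bar y+s)+\eta^2(\bar y^2+s^2),\qquad\operatorname{Var}\bar A\le\eta\bar y .$$
We reject when $T>6\eta(\bar A+5\eta)$.

Under $\mathcal H_0$, with probability at least $7/9$, both $T\le3\eta\bar y$ and $\bar A\ge\bar y-3\sqrt{\eta\bar y}\ge\bar y/2-5\eta$. The test then accepts.

If $S^2\ge4R\eta$ with $R\ge1$, then (6) gives $\eta\bar y\le s^2/R$ and $\eta\le s/R$. Thus $ET=s^2$ and $\operatorname{Var}T\le6s^4/R$, while the nonnegative threshold has mean at most $36s^2/R$. For a large absolute constant $R$, the test rejects with probability at least $3/4$.

For $n\le3$, let $\nu$ put equal mass on $p=1/4$ and $p=3/4$. Let $\mu$ put masses $1/8,3/4,1/8$ on $p=0,1/2,1$. Their first three moments agree, so $P_\nu=P_\mu$. Every entropy under $\mu$ differs from the constant entropy under $\nu$ by more than $0.13$. Proposition 1 completes the proof. ∎

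## Appendix F. Proof of Theorem 5

It suffices to use three letters. Let $h=H(0,\frac13,\frac23)$. By the implicit function theorem, the equations
$$y+z=1-x,\qquad-y\ln y-z\ln z=h+u$$
define holomorphic functions $y(x,u)$ and $z(x,u)$ near $(0,0)$, with values $1/3$ and $2/3$ there. Put $p(x,u)=(x,y,z)$. For small real $x\ge0$ and $u$,
$$H(p(x,u))=h+u-x\ln x .$$
So the curve $u=x\ln x$ lies in the level set $\{H=h\}$, and the point $(0,\eta)$ has entropy $h+\eta$. We identify measures on the pairs $(x,u)$ with priors.

**Part (a).** Let $V$ consist of the polynomials of degree at most $n$ in $p(x,u)$. Let $\Gamma$ be a short closed arc of the curve starting at $(0,0)$.

Suppose $Q\in V$ is nonzero, and let $k$ be the lowest total degree in its Taylor series in $(x,u)$. On the curve,
$$Q=x^kP(\ln x)+O\big(x^{k+1}|\ln x|^{k+1}\big),$$
where $P$ is a nonzero polynomial. Hence $Q$ does not vanish identically on $\Gamma$, and $\max_\Gamma|Q|$ is a norm on the finite-dimensional space $V$.

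Evaluation at $(0,0)$ has norm $1$. By continuity, evaluation at $(0,\eta)$ has norm at most $1.1$ for some $\eta>0$ that depends only on $n$. Proposition 2, applied to the point mass at $(0,\eta)$, gives two priors with the same law of a window. Proposition 1 gives $\varepsilon^*\ge\eta/3$ for all $K$.

**Part (b).** For bounded $n$, part (a) suffices, so let $n$ be large. Put $B=\lceil2\kappa\rceil$ and $N=\lceil(\kappa+1)\ln n\rceil$. Let $V$ be the span of the monomials $x^ju^k$ with $j\le N$ and $k\le B$, and let
$$\Gamma=\{(x,x\ln x):0\le x\le1/n\}.$$
For $Q\in V$, the polynomial $\tilde Q(s,v)=Q\big(s/n,(v-s\ln n)/n\big)$ has total degree at most $N+B$ and degree at most $B$ in $v$. Its values on $v=s\ln s$, $0\le s\le1$, are those of $Q$ on $\Gamma$. Proposition 7 gives
$$|Q(0,\eta)|\le1.1\max_\Gamma|Q|,\qquad\eta=\frac{c_\kappa}{n(\ln n)^{4(B+1)}}.$$
By Proposition 2, there are priors $\nu'$ on $\Gamma$ and $\mu'$ on $\Gamma\cup\{(0,\eta)\}$ that agree on $V$. The second gives mass more than $0.9$ to $(0,\eta)$.

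It remains to compare the laws of a window. The vector $\Phi(x,u)=p(x,u)^{\otimes n}$ is holomorphic, with $\ell_1$ norm $(|x|+|y|+|z|)^n$. From $|y|\le\Re y+(\Im y)^2/(2\Re y)$, and the same bound for $z$, we get
$$|x|+|y|+|z|\le1+2|x|+C(|x|+|u|)^2 .$$
Thus $\|\Phi\|_1\le C$ on the polydisc $|x|\le e/n$, $|u|\le n^{-1/2}$. By Cauchy's estimate, the coefficient of $x^ju^k$ in $\Phi$ has norm at most $C(n/e)^jn^{k/2}$.

Both priors are supported where $0\le x\le1/n$ and $|u|\le(\ln n)/n$. The terms with $j\le N$ and $k\le B$ cancel, so for large $n$
$$\mathrm{TV}(P_{\nu'},P_{\mu'})\le Ce^{-N}+C\Big(\frac{\ln n}{\sqrt n}\Big)^{B+1}\le\frac1{2n^\kappa}\le\frac1{2K}.$$
Proposition 1 gives $\varepsilon^*\ge\eta/3$, and $4(B+1)\le8\kappa+8$. ∎
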